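# Choosing the Number of Neighbors at Almost Every Lebesgue Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of the nearest neighbor density estimator at a point is controlled by the speed at which the ratios of ball measures converge there. Consider the oracle that knows this speed and balances it against the variance. For the Euclidean norm on $\mathbb R^d$, we construct a data-driven number of neighbors with the following property. For every probability measure, and at Lebesgue-almost every point where its symmetric derivative is positive, the mean squared error is eventually at most a dimensional constant times the risk of the oracle with $n/\log\log n$ observations. No regularity index, Hölder condition or absolute continuity is assumed. The factor $\log\log n$ is optimal: every estimator loses it, for some fixed density, at almost every point of the support and for infinitely many $n$. Against the analogous oracle for dyadic histograms, a factor $\log n$ is lost in the same sense. The main tool is a compression property of radial functions.

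*Index Terms* — Lebesgue point, nearest neighbor density estimation, oracle inequality, pointwise adaptation, spherical means.

*AMS Classification*: 62G07, 62G20.

## 1 Introduction

### 1.1 Motivations

Let $X_1,\dots,X_n$ be independent observations from a probability measure $\mu$ on $\mathbb R^d$. Write $\lambda$ for Lebesgue measure, $B(x,\delta)$ for the open Euclidean ball, and $V_d=\lambda(B(0,1))$. As in Beirlant, Berlinet and Biau [2], we call $x$ a *Lebesgue point* when

$$\varphi_\delta(x)=\frac{\mu(B(x,\delta))}{V_d\,\delta^d}$$

has a finite limit $f(x)$ as $\delta\downarrow0$. This holds for $\lambda$-almost every $x$ (Rudin [18], Chapter 7). If $d_k(x)$ is the distance from $x$ to its $k$-th nearest observation, the nearest neighbor estimator of $f(x)$ is

$$f_k(x)=\frac{k}{nV_d\,d_k(x)^d}.$$

Berlinet and Levallois [3] recognized that the relevant notion of smoothness for this estimator is a bound on $|\varphi_\delta(x)-f(x)|$. The smallest nondecreasing bound is

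$$\rho_x(\delta)=\sup_{0<u\le\delta}|\varphi_u(x)-f(x)|.$$

It leads to the *oracle risk*, defined for real $n>0$ by

$$R_n(x)=\inf_{0<\delta\le1}\Big\{\rho_x(\delta)^2+\frac{f(x)}{nV_d\,\delta^d}\Big\}.\tag{1.1}$$

When $f(x)>0$, a suitable $k$ depending on $\mu$ gives a mean squared error $\mathrm O(R_n(x))$ (Proposition 2.2). The problem is to choose $k$ from the data.

This problem is treated in [2] under the model

$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x}),\qquad C_x\ne0,\tag{1.2}$$

by estimating the regularity index $\alpha_x$. See also Berlinet and Servien [4], [5]. Without such an expansion one turns to the method of Lepski [16], developed for local bandwidths by Lepski, Mammen and Spokoiny [17]. For densities, see Gach, Nickl and Spokoiny [13], Goldenshluger and Lepski [14], and Bertin and Klutchnikoff [6]. These methods replace $n$ by $n/\log n$. At a prescribed point, and uniformly over Hölder classes, this loss in mean squared error is unavoidable (Lepski [16], Brown and Low [8]).

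The logarithm is known to shrink or disappear under other criteria. For errors measured in probability, the loss in the related problem of tail index estimation is $\log\log n$ (Carpentier and Kim [10], Boucheron and Thomas [7]). For integrated squared error, Stone [20] matches the best global bandwidth for every bounded density, and block thresholding attains minimax rates (Hall, Kerkyacharian and Picard [15]). The closest work is that of Cai and Low [9]. They remove the logarithm over Hölder classes when the risk is averaged over a large enough shrinking neighborhood.

We keep the mean squared error at a single point, make no assumption on $\mu$, and discard a null set of points, as the differentiation theorem itself does. Theorem 2.1 gives one rule $\hat k_n=\hat k_n(x)$ such that, *for every probability measure $\mu$*,

$$\limsup_{n\to\infty}\frac{\mathbf E\big(f_{\hat k_n}(x)-f(x)\big)^2}{R_{n/\log\log n}(x)}\le C\quad\text{for $\lambda$-almost every $x$ with $f(x)>0$},\tag{1.3}$$

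where $C$ depends only on $d$. Since $R_{n/t}\le tR_n$ for $t\ge1$, the loss relative to $R_n(x)$ is at most of order $\log\log n$. Theorem 3.1 shows that this order is exact.

The rule uses information from points near $x$. The difficulty is that $\rho_x$ only concerns balls centered at $x$, and can vary sharply with $x$. Indeed, if balls are replaced by dyadic cubes in (1.1), then (1.3) is false for every estimator (Theorem 3.1 again). What helps for balls is that waves of a given frequency have about $M^{d-1}$ degrees of freedom on a cube of side $M$. As a consequence, a set of centers where $\rho$ is small is approximately described by a sparse subset of itself, and can be learned from the sample.

Section 2 defines the rule and proves the oracle inequalities. Section 3 contains the lower bounds. Two technical propositions, including the compression argument, are proved in Section 4. Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line.

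### 1.2 Examples

• Under (1.2) with $f(x)>0$, we have $\rho_x(\delta)\sim|C_x|\delta^{\alpha_x}$. Setting $k=nV_d\delta^df(x)$ shows that $R_n(x)$ is equivalent to the minimum over $k$ of the asymptotic mean squared error in [2].

• Suppose only that $\rho_x(\delta)=\mathrm O(\delta^{\alpha(x)})$ on some set where $f>0$, with an arbitrary positive function $\alpha$. Then (1.3) gives the rate $(\log\log n/n)^{2\alpha(x)/(2\alpha(x)+d)}$ at almost every point of this set. The density may be unbounded on every open set, and $\mu$ may have a dense set of atoms.

• If $\mu$ has a positive harmonic density on an open set, then $\rho_x(\delta)=0$ there for small $\delta$. The rate is $\log\log n/n$ at almost every point of the set, although the Hessian need not vanish.

## 2 Selection of the number of neighbors

### 2.1 Definition of the estimator

We first build a pilot estimator in a Poisson model. Here $\mu$ may be any finite measure, $\nu>0$ is known, and we observe a Poisson process $\Pi$ with intensity $\nu\mu$.

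Fix a radial $C^\infty$ probability density $G$ with compact support in $B(0,1/4)$. For $j\ge-1$ put

$$\delta_j=2^{-j},\qquad G_j=\delta_j^{-d}G(\cdot/\delta_j),\qquad K_j=G_j*G_j,\qquad \sigma_j=(\nu\delta_j^d)^{-1/2}.$$

Let

$$\hat F_j(x)=\frac1\nu\sum_{X\in\Pi}K_j(X-x),\qquad \hat a_j(x)=\hat F_j(x)-\hat F_{j-1}(x),$$

and denote their expectations by $F_j(x)$ and $a_j(x)$.

A radial $C^1$ function $h$ supported in $B(0,T)$ equals $-\int_0^Th'(u)\mathbf 1_{B(0,u)}\,du$, where $h'$ is the radial derivative. Hence, at every Lebesgue point,

$$\Big|\int h(w-x)\,\mu(dw)-f(x)\int h\,d\lambda\Big|\le V_dT^{d+1}\|\nabla h\|_\infty\,\rho_x(T).\tag{2.1}$$

In particular, $|F_j(x)-f(x)|$ and $|a_j(x)|$ are at most $C\rho_x(\delta_j)$.

The construction rests on tests that separate points where $\rho_x$ is very small from points where $a_j(x)$ reaches the noise level.

**Proposition 2.1** *There exist $b>0$ and $D_*$, depending only on $d$, with the following property. For all integers $D_*\le D\le j$ with $\sigma_j\le1$, there is a randomized test $\Phi_{j,D}(x)\in\{0,1\}$ based on $\Pi$. For each finite measure $\mu$ there is a Borel set $E_{j,D}$, with $\lambda(E_{j,D}\cap U)\le2^{-bD}$ for every unit cube $U$, such that the following hold at each Lebesgue point $x$ satisfying $\varphi_\delta(x)\le1$ for all $\delta\le2^{D/2}\delta_j$.*

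(a) *If $x\notin E_{j,D}$ and $\rho_x(2^D\delta_j)\le2^{-D/4}\sigma_j$, then $\mathbf P(\Phi_{j,D}(x)=0)\le2^{-4dD}$.*

(b) *If $x\notin E_{j,D}$ and $|a_j(x)|\ge\sigma_j$, then $\mathbf P(\Phi_{j,D}(x)=1)\le2^{-4dD}$.*

(c) *If $\omega_x(2^D\delta_j)\le2^{-D/4}\sigma_j$, then $\mathbf P(\Phi_{j,D}(x)=0)\le2^{-4dD}$.*

In (c), $\omega_x$ is the classical modulus that allows no cancellation:

$$\omega_x(\delta)=\inf_g\ \sup_{0<u\le\delta}\frac{|\mu-g\lambda|(B(x,u))}{V_du^d}.$$

The infimum is over affine functions $g$ with $g(x)=f(x)$, and $|\cdot|$ denotes total variation. We have $\rho_x\le\omega_x$. If $\mu$ has a density satisfying a pointwise Hölder condition of order $\alpha\le2$ at $x$, then $\omega_x(\delta)=\mathrm O(\delta^\alpha)$.

*The pilot in the Poisson model.* Let $t\ge1$, and let $j^*$ be the largest $j\ge0$ with $t\sigma_j^2\le1$. If there is none, the pilot is $0$. Fix a large constant $\kappa\ge\max(3,D_*)$ depending only on $d$, and put $D_0=\lceil\kappa t\rceil$. For $1\le j\le j^*$ define

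$$\tau_j(D)=\kappa\sigma_j\big(\sqrt D+D\sigma_j\big),\qquad \hat\tau_j=\tau_j(\hat D_j),$$

where

$$\hat D_j=\max\big(\{D_0\}\cup\{D:\ D_0\le D\le j,\ \Phi_{j,D}(x)=1\}\big).$$

Let $\hat\jmath$ be the largest $j\le j^*$ with $|\hat a_j(x)|>\hat\tau_j$, or $0$ if there is none. The pilot is $\min(\hat F_{\hat\jmath}(x),1)$. This is a rule of Lepski's type, with thresholds set by the tests.

*The pilot for a sample.* Let $v>0$. A Poisson number of observations, with mean $n/2$, forms a Poisson process with intensity $\nu\cdot(\mu/v)$, where $\nu=nv/2$. Apply the preceding construction to the measure $\mu/v$ and multiply the result by $v$. Use the value $0$ if more than $n$ observations are requested. Finally, average over all auxiliary randomization, which cannot increase the mean squared error. This defines an estimator $\tilde f_{n,t,v}(x)\in[0,v]$.

*The number of neighbors.* Let $2^\ell\le n<2^{\ell+1}$ with $\ell\ge10$, and put $t_\ell=3\log\ell$. Let $\hat\varphi$ be the empirical version of $\varphi_\delta(x)$ at $\delta=n^{-1/(4d)}$, and let $\hat v$ be the least element of $2^{\mathbb Z}$ with $\hat v\ge2\hat\varphi$. Set $\tilde f_n(x)=\tilde f_{2^\ell,t_\ell,\hat v}(x)$, or $0$ if $\hat\varphi=0$. We select

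$$\hat k_n(x)=\text{the smallest minimizer of }|f_k(x)-\tilde f_n(x)|\text{ over }1\le k\le n.\tag{2.2}$$

### 2.2 Oracle inequalities

Let $R_n^\omega(x)$ be defined by (1.1) with $\omega_x$ in place of $\rho_x$.

**Theorem 2.1** *Let $\mu$ be any probability measure on Euclidean $\mathbb R^d$, and put $\Delta_n(x)=\mathbf E(f_{\hat k_n}(x)-f(x))^2$.*

(i) *For $\lambda$-almost every $x$ with $f(x)>0$,*

$$\limsup_{n\to\infty}\frac{\Delta_n(x)}{R_{n/\log\log n}(x)}\le C.$$

(ii) *For every Lebesgue point $x$ with $f(x)>0$,*

$$\limsup_{n\to\infty}\frac{\Delta_n(x)}{R^\omega_{n/\log n}(x)}\le C.$$

By (ii), the rule keeps the usual adaptive rates for Hölder exponents $\alpha\le2$, even on the null set excluded in (i).

Both statements follow from a finite sample result. Write $R_n(x;v)$ and $R_n^\omega(x;v)$ when $f(x)$ is replaced by $v$ in the variance term. Let $\mathcal L(t,v)$ be the set of Lebesgue points with $\varphi_\delta(x)\le v$ for all $\delta\le e^{-t}$.

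**Theorem 2.2** *Let $n\ge3$, $1\le t\le\log n$ and $0<v\le n$. For any probability measure $\mu$, put $\tilde\Delta(x)=\mathbf E(\tilde f_{n,t,v}(x)-f(x))^2$.*

(i) *For all $r>0$, $s\ge1$ and every unit cube $U$,*

$$\lambda\big\{x\in U\cap\mathcal L(t,v):\ R_{n/t}(x;v)\le r,\ \tilde\Delta(x)>Csr\big\}\le e^{-t}s^{-c}.$$

(ii) *For every $x\in\mathcal L(t,v)$, we have $\tilde\Delta(x)\le CR^\omega_{n/\log n}(x;v)$.*

**Remark 1** Take $t=1$ and a density bounded by $v$. Let $\rho$ be any function, unknown to the statistician, and let $r=\inf_{\delta\le1}\{\rho(\delta)^2+v/(nV_d\delta^d)\}$. Among the points of $U$ with $\rho_x\le\rho$ on $(0,1]$, those where the risk exceeds $Csr$ have measure at most $s^{-c}$, uniformly in $n$. So adaptation to a common modulus costs only a constant at most points. The iterated logarithm arises because the oracle risk may take about $\log n$ different orders of magnitude as $x$ varies.

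**Remark 2** We do not optimize constants, and the tests involve an exhaustive search. The proof of Proposition 2.1 uses rotation invariance, and we make no claim for other norms.

We need one more fact, proved in Section 4.

**Proposition 2.2** *If $x$ is a Lebesgue point with $f(x)>0$, then $\min_k\mathbf E(f_k(x)-f(x))^2\le CR_n(x)$ for all large $n$.*

**Proof of Theorem 2.2** More than $n$ observations are requested with probability at most $e^{-n/6}$. This adds at most $v^2e^{-n/6}\le Cv/n$ to the risk, which is harmless because both oracle risks are at least $v/(nV_d)$. We may therefore work in the Poisson model. Dividing $\mu$ by $v$, we may assume that $\varphi_\delta(x)\le1$ for $\delta\le e^{-t}$. The oracle risk in (i) is then

$$\inf_{\delta\le1}\big\{\rho_x(\delta)^2+t/(2V_d\nu\delta^d)\big\}.$$

We drop $x$ from the notation where possible. In this proof, $\|\cdot\|_p$ is the $L^p(\mathbf P)$ norm.

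*A basic inequality.* Let $0\le J\le j^*$ satisfy $\rho_x(\delta_J)\le1$. Then $\varphi_\delta(x)\le2$ for $\delta\le\delta_J$. For $J\le j\le j^*$, the moment formulas and Bernstein's inequality for Poisson integrals give

$$\|\hat F_j-F_j\|_4\le C\sigma_j,\qquad \mathbf P(|\hat a_j-a_j|>u)\le2\exp\big(-c\min(u^2,u)/\sigma_j^2\big).$$

For $\kappa$ large it follows that

$$\mathbf P\big(|\hat a_j-a_j|>\tau_j(D)/2\big)\le2^{-4dD},\qquad D\ge1.\tag{2.3}$$

If $\hat\jmath\le J$, then $\hat F_J-\hat F_{\hat\jmath}$ is a sum of terms $\hat a_j$ with $|\hat a_j|\le\hat\tau_j$. If $\hat\jmath=j>J$, then $|\hat a_j|>\hat\tau_j$ and the error is at most $C\rho_x(\delta_J)+|\hat F_j-F_j|$. By the Cauchy–Schwarz inequality,

$$\tilde\Delta(x)^{1/2}\le C\big(\rho_x(\delta_J)+\sigma_J+\Sigma_1+\Sigma_2\big),\tag{2.4}$$

where

$$\Sigma_1=\sum_{1\le j\le J}\big\|\min(|\hat a_j|,\hat\tau_j)\big\|_2,\qquad \Sigma_2=\sum_{J<j\le j^*}\sigma_j\,\mathbf P(|\hat a_j|>\hat\tau_j)^{1/4}.$$

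*Proof of* (i). Let $J\ge0$ be the least integer with $t\sigma_J^2\ge\max(2,4V_d)\,r$. It does not depend on $x$. If the oracle risk at $x$ is at most $r$, some $\delta\le1$ satisfies $\rho_x(\delta)^2\le2r$ and $t/(\nu\delta^d)\le4V_dr$. Thus $\delta_J\le\delta$ and

$$\rho_x(\delta_J)^2\le t\sigma_J^2\le Cr.\tag{2.5}$$

The second inequality follows from minimality if $J\ge1$, and from $\delta\le1$ if $J=0$. The error is at most $1$, so we may assume that $t\sigma_J^2\le1$. Then (2.4) applies.

For an integer $i\ge0$, let

$$E=\bigcup_{D>D_0+i}E_{J+D,D}\ \cup\ \bigcup_{q\ge0}\ \bigcup_{D>D_0+i+q}E_{J-q,D},$$

where only the pairs $(j,D)$ used by the estimator are included. For $\kappa$ large,

$$\lambda(E\cap U)\le C2^{-b(D_0+i+1)}\le e^{-t}2^{-b(i+1)}.\tag{2.6}$$

Let $x\notin E$ satisfy (2.5). Proposition 2.1 applies at $x$, since $2^{D/2}\delta_j\le2^{-D_0/2}\le e^{-t}$ for $D_0\le D\le j$.

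Consider first $j=J+D$ with $D\ge1$. We have $|a_j|\le C\sqrt t\,\sigma_J\le\tau_j(D_0)/2$, so (2.3) gives

$$\mathbf P(|\hat a_j|>\hat\tau_j)\le2^{-4dD_0}.$$

If moreover $D>D_0+i$, then

$$\rho_x(2^D\delta_j)=\rho_x(\delta_J)\le\sqrt t\,2^{-dD/2}\sigma_j\le2^{-D/4}\sigma_j.$$

By (a), $\hat D_j\ge D$ except with probability at most $2^{-4dD}$. So (2.3) improves the bound to $2\cdot2^{-4dD}$. Consequently,

$$\Sigma_2\le\sigma_J\Big(\sum_{D\le D_0+i}2^{dD/2-dD_0}+2\sum_{D>D_0+i}2^{-dD/2}\Big)\le C2^{di/2}\sigma_J.\tag{2.7}$$

Next let $j=J-q$ with $q\ge0$. Note that $\tau_j(D)\le2\kappa\sigma_jD/\sqrt t$ for $D\ge t$. There are three cases.

- If $j<D_0$, then $\hat D_j=D_0$.
- If $j\ge D_0$ and $|a_j|<\sigma_j$, then $\|\hat a_j\|_2\le C\sigma_j$, because $\varphi_{\delta_j}(x)\le1$.
- If $j\ge D_0$ and $|a_j|\ge\sigma_j$, then (b) gives $\|\hat D_j\|_2\le D_0+i+q+C$.

In each case the corresponding term of $\Sigma_1$ is at most $C\sigma_j(t+i+q)/\sqrt t$. Since $\sigma_j=2^{-dq/2}\sigma_J$, we get $\Sigma_1\le C(1+i)\sqrt t\,\sigma_J$.

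Now (2.4), (2.5) and (2.7) give $\tilde\Delta(x)\le C2^{di}r$. Taking $i=\lfloor d^{-1}\log_2s\rfloor$ in (2.6) proves (i).

*Proof of* (ii). As for (2.5), choose $J$ so that $\omega_x(\delta_J)^2\le\sigma_J^2\log n$, with $\sigma_J^2\log n$ at most $C$ times the oracle risk in (ii). We may assume that $\sigma_J^2\log n\le1$. Since $\nu\le n^2$, we have $\hat D_j\le C\log n$, and hence $\Sigma_1\le C\sigma_J\sqrt{\log n}$.

Let $J'$ be the first level with $\sigma_{J'}^2\ge\sigma_J^2\log n$. The terms of $\Sigma_2$ with $j\le J'$ sum to at most $C\sigma_{J'}$. For the other terms, note that $\omega_x(\delta_{J'})\le\sigma_{J'}$. The proof of (2.7) applies with $J'$ in place of $J$, with $i=0$, and with (c) in place of (a). It requires no exceptional set and gives the bound $C\sigma_{J'}$. Since $\sigma_{J'}\le C\sigma_J\sqrt{\log n}$, the result follows from (2.4). ■

**Proof of Theorem 2.1** Fix $v\in2^{\mathbb Z}$ and a cube $U$ of the integer grid. On $\mathcal L(t_\ell,v)$ the risk of $\tilde f_{2^\ell,t_\ell,v}$ is at most $v^2$, while $R_{2^\ell/t_\ell}(x;v)\ge v2^{-\ell}/V_d$. Apply Theorem 2.2 (i), with $s=1$, to the $\mathrm O(\ell)$ powers of two $r$ that cover this range. The set of $x\in U\cap\mathcal L(t_\ell,v)$ where

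$$\mathbf E\big(\tilde f_{2^\ell,t_\ell,v}(x)-f(x)\big)^2\le CR_{2^\ell/t_\ell}(x;v)\tag{2.8}$$

fails has measure $\mathrm O(\ell e^{-t_\ell})=\mathrm O(\ell^{-2})$. A Lebesgue point with $f(x)<v$ belongs to $\mathcal L(t_\ell,v)$ for large $\ell$. By the Borel–Cantelli lemma, for almost every $x$ and every $v\in2^{\mathbb Z}$ exceeding $f(x)$, inequality (2.8) holds for all large $\ell$.

Take such an $x$ with $f(x)>0$. By Hoeffding's inequality, $\hat v\in[3f(x)/2,5f(x)]$ except with a probability exponentially small in $\sqrt n$. Since $\tilde f_n\le Cn^{1/4}$, the exceptional event contributes $\mathrm o(1/n)$ to the risk. The interval contains at most two elements of $2^{\mathbb Z}$. Summing (2.8) over them gives, for large $n$,

$$\mathbf E\big(\tilde f_n(x)-f(x)\big)^2\le CR_{n/\log\log n}(x).$$

Finally, (2.2) implies that, for every $k$,

$$|f_{\hat k_n}(x)-f(x)|\le|f_k(x)-f(x)|+2|\tilde f_n(x)-f(x)|.$$

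Proposition 2.2 completes the proof of (i). Part (ii) follows in the same way, with Theorem 2.2 (ii) in place of (2.8). ■

## 3 Optimality of the iterated logarithm

We prove two lower bounds by one construction. The second concerns histograms. If $I_i(x)$ is the half-open dyadic cube of side $2^{-i}$ containing $x$, put

$$R_n^\square(x)=\inf_{j\ge0}\Big\{\sup_{i\ge j}\big|2^{id}\mu(I_i(x))-f(x)\big|^2+\frac{2^{jd}f(x)}n\Big\}.$$

Let $\mathcal F$ be the class of densities on $U=[0,1)^d$ that take values in $[1/2,3/2]$ and are Hölder continuous of order $1/2$ on $U$.

**Theorem 3.1** *Let $\hat f_n(x)$ be any sequence of Borel functions of $(x,X_1,\dots,X_n)$, and put $\Delta_n(x)=\mathbf E(\hat f_n(x)-f(x))^2$.*

(i) *There is $f\in\mathcal F$ such that, for almost every $x\in U$,*

$$\limsup_{n\to\infty}\frac{\Delta_n(x)}{R_n(x)\log\log n}\ge c.$$

(ii) *There is $f\in\mathcal F$ such that, for almost every $x\in U$,*

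$$\limsup_{n\to\infty}\frac{\Delta_n(x)}{R^\square_n(x)\log n}\ge c.$$

**Proof of Theorem 3.1** Fix a Lipschitz function $\beta$ on $\mathbb R^d$, supported in $U$, with $|\beta|\le1$, $\int\beta=0$ and $\beta=1$ on $[1/8,3/8]^d$. For a dyadic cube $I$, let $\beta_I$ be its rescaled copy on $I$, with the same height. The *core* of $I$ is the image of $[3/16,5/16)^d$ under this rescaling.

We use the parameters

$$u_\ell=2^{-\ell^2},\quad p_\ell=1/\ell,\quad L_\ell=\ell^{1/(2d)}\qquad\text{for (i)},$$

$$u_\ell=2^{-8d4^\ell},\quad p_\ell=1/2,\quad L_\ell=2^{4^\ell}\qquad\text{for (ii)}.$$

In both cases put $h_\ell=\sqrt{u_\ell}$ and $n_\ell=\lfloor d\log L_\ell/(2h_\ell^2u_\ell^d)\rfloor$. Then $\log L_\ell$ is of order $\log\log n_\ell$ in (i), and of order $\log n_\ell$ in (ii). Write $\mathcal R_\ell(x)$ for $R_{n_\ell}(x)$ or $R^\square_{n_\ell}(x)$ accordingly.

Give each dyadic cube $I$ of side $u_\ell$ an independent Bernoulli variable $w_I$ with mean $p_\ell$. Define on $U$

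$$f=1+\sum_{\ell\ge\ell_0}h_\ell\sum_{I\text{ of side }u_\ell}w_I\beta_I.$$

Generation $\ell$ is bounded by $\sqrt{u_\ell}$ and has Lipschitz constant at most $C/\sqrt{u_\ell}$. Thus $f\in\mathcal F$ for $\ell_0$ large. Moreover, on a subset of $U$ of diameter at most $CL_\ell u_\ell$, the sum of the generations other than $\ell$ oscillates by at most

$$CL_\ell u_\ell u_{\ell-1}^{-1/2}+Cu_{\ell+1}^{1/2}=\mathrm o(h_\ell L_\ell^{-d}).\tag{3.1}$$

Let $x$ be interior to $U$, and let $w_\ell$ be the variable attached to the cube of side $u_\ell$ containing $x$. Call $\ell$ *eligible* if $x$ lies in the core of this cube. In case (i), require also that $w_I=0$ for all other cubes of side $u_\ell$ meeting $B(x,L_\ell u_\ell)$.

For $x$ uniform on $U$, the core conditions involve disjoint groups of binary digits. They are therefore independent, with probability $8^{-d}$. Given $x$, the additional conditions in (i) are independent, with probability at least $1-CL_\ell^dp_\ell\to1$. A series of independent, uniformly bounded, nonnegative variables diverges almost surely when the series of means does. Hence, for almost every pair $(x,(w_I))$,

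$$\sum_{\ell\text{ eligible}}p_\ell=\infty.\tag{3.2}$$

Fix $x$ and all $w_I$ with $x\notin I$ so that (3.2) holds. This determines which indices are eligible, and the sequence $(w_\ell)$ remains independent.

*Changing one coordinate.* Let $\ell$ be large and eligible. Let $f^0$ and $f^1$ be two densities whose sequences differ only in that $w_\ell=0$ and $w_\ell=1$. For $f^0$ use the radius, or side, $L_\ell u_\ell$. Generation $\ell$ contributes no bias, by eligibility in (i) and because $\int\beta=0$ in (ii). For $f^1$ use $u_\ell/16$, on which scale generation $\ell$ is constant around $x$. By (3.1),

$$\mathcal R^0_\ell(x)\le\frac{Ch_\ell^2}{L_\ell^d\log L_\ell},\qquad \mathcal R^1_\ell(x)\le\frac{Ch_\ell^2}{\log L_\ell}.$$

For $n_\ell$ observations, the likelihood ratio has second moment under $f^0$ at most $\exp(2n_\ell h_\ell^2u_\ell^d)\le L_\ell^d$. As in Brown and Low [8], the Cauchy–Schwarz inequality gives

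$$h_\ell\le\mathbf E_1|\hat f_{n_\ell}(x)-f^1(x)|+\mathbf E_1|\hat f_{n_\ell}(x)-f^0(x)|\le\Delta^1_{n_\ell}(x)^{1/2}+\big(L_\ell^d\,\Delta^0_{n_\ell}(x)\big)^{1/2}.$$

So at least one of the two densities satisfies

$$\Delta_{n_\ell}(x)\ge c\,\mathcal R_\ell(x)\log L_\ell.\tag{3.3}$$

*Infinitely many occurrences.* Let $Z_m$ be the set of sequences $(w_\ell)$ for which (3.3) fails for every $\ell\ge m$. For large $m$, we have shown that $Z_m$ contains no two sequences differing in just one eligible coordinate $\ell\ge m$.

Suppose that $\mathbf P(Z_m)>0$. By Lévy's zero–one law, we can fix the coordinates up to some $m'\ge m$ so that $Z_m$ has conditional probability greater than $1-e^{-3}$. By (3.2), there is a finite set $A$ of eligible indices beyond $m'$ with $1\le\sum_Ap_\ell\le3/2$. Fix the remaining coordinates outside $A$ so that the conditional probability still exceeds $1-e^{-3}$.

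The zero pattern on $A$ has probability $\prod_A(1-p_\ell)\ge e^{-3}$. The patterns with exactly one nonzero entry also have total probability at least $e^{-3}$. So $Z_m$ contains a pattern of each kind, a contradiction.

Thus (3.3) holds infinitely often almost surely. By Fubini's theorem, almost every realization of $f$ has the required property at almost every $x$. ■

## 4 Some proofs

Put $\psi=K_0-K_{-1}$. It is supported in $B(0,1)$ and factors as $\psi=\psi_0*\psi_1$, where

$$\psi_0=\frac{G_0-G_{-1}}{\|G_0-G_{-1}\|_2},\qquad\psi_1=\|G_0-G_{-1}\|_2\,(G_0+G_{-1}).$$

In this section, $\|\cdot\|_2$ is the $L^2(\lambda)$ norm. Let $\mathcal H_T$ be the set of real radial functions $h$ that vanish outside $B(0,T)$ and satisfy $\int h=0$ and $\|h\|_2\le1$.

The next lemma is the compression property. It plays the role of a sample compression scheme (Floyd and Warmuth [12]). Its proof applies the log-determinant argument used for Gaussian process bandits (Srinivas, Krause, Kakade and Seeger [19]) to all frequencies at once. Separating frequencies is a standard device in the study of spherical means, for which see Agranovsky and Quinto [1].

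**Lemma 4.1** *There is an integer $p\ge1$, depending only on $d$, with the following property. Let $1/\eta\ge2$ be an integer, $T=\eta^{-p}$ and $\Lambda=\{0,\dots,T-1\}^d$. Every $Q\subset\Lambda$ contains a set $S$ with $|S|\le\eta T^d$ such that, for each $y\in Q$,*

$$\Big\|\psi_0(\cdot-y)-\sum_{z\in S}h_z(\cdot-z)\Big\|_2\le\eta\quad\text{for some }h_z\in\mathcal H_T.\tag{4.1}$$

**Proof of Lemma 4.1** Let $M=\eta^{-p_0}$, where the integer $p_0\le p$ is chosen below. Split $\Lambda$ into cubes of side $M$ and treat each separately. We may thus assume that $Q\subset\{0,\dots,M-1\}^d$, and must find $S$ with $|S|\le\eta M^d$.

*Choice of $S$.* Let $\pi$ be the law of $|\xi|$ under the probability density $|\hat\psi_0(\xi)|^2$, where the Fourier transform is unitary. It has a finite second moment. For $s\ge0$, consider the unit vectors $e_y^s(u)=e^{-is\,u\cdot y}$ in $L^2$ of the unit sphere with its uniform probability measure. Their inner products are real, by symmetry.

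Let $\Gamma_S(s)$ be the Gram matrix of $(e_z^s)_{z\in S}$. For $y\notin S$, put

$$g=(\langle e_y^s,e_z^s\rangle)_{z\in S},\qquad \mathbf c(s)=(I+\Gamma_S)^{-1}g,\qquad q_{S,y}(s)=1-g^{\mathsf T}(I+\Gamma_S)^{-1}g.$$

Expanding the square gives

$$q_{S,y}(s)=\Big\|e_y^s-\sum_{z\in S}\mathbf c_z(s)e_z^s\Big\|^2+|\mathbf c(s)|^2\in[0,1].\tag{4.2}$$

The Schur complement formula gives

$$\det(I+\Gamma_{S\cup\{y\}})=(1+q_{S,y})\det(I+\Gamma_S).$$

Start from $S=\emptyset$, and add a point $y\in Q\setminus S$ whenever $\int q_{S,y}\,d\pi>\eta^2/4$. Since $\log(1+q)\ge q/2$ on $[0,1]$, the final set satisfies

$$\int\log\det(I+\Gamma_S)\,d\pi\ge|S|\eta^2/8.\tag{4.3}$$

*Size of $S$.* Partition the sphere into at most $C\vartheta^{1-d}$ pieces of diameter at most $\vartheta\le1$. Each $e_z^s$ is within $\vartheta sM\sqrt d$ of its orthogonal projection on the functions that are constant on the pieces. Hence $\Gamma_S=\Gamma'+\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the Gram matrices of the projections and of the remainders, and

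$$\operatorname{rank}\Gamma'\le C\vartheta^{1-d},\qquad\|\Gamma'\|\le M^d,\qquad\operatorname{tr}\Gamma''\le d|S|\vartheta^2s^2M^2.$$

By concavity of $\log\det$,

$$\log\det(I+\Gamma_S)\le\log\det(I+\Gamma')+\operatorname{tr}\Gamma''\le C\vartheta^{1-d}\log M+\operatorname{tr}\Gamma''.$$

Take $\vartheta=c\eta/M$, with $c$ so small that $\int\operatorname{tr}\Gamma''\,d\pi\le|S|\eta^2/16$. Then (4.3) yields

$$|S|\le C\eta^{-d-1}M^{d-1}\log M.$$

This is at most $\eta M^d$ if $p_0$ is large enough.

*The radial functions.* If $y\in S$, take $h_y=\psi_0$ and all other functions zero. If $y\in Q\setminus S$, let $\tilde h_z$ be the real radial function with Fourier transform $\mathbf c_z(|\xi|)\hat\psi_0(\xi)$. Plancherel's theorem, (4.2) and the stopping rule give $\|\tilde h_z\|_2\le1$ and

$$\Big\|\psi_0(\cdot-y)-\sum_{z\in S}\tilde h_z(\cdot-z)\Big\|_2^2\le\int q_{S,y}\,d\pi\le\eta^2/4.$$

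It remains to truncate. The derivatives in $s$ of the entries of $g$ and $\Gamma_S$ are bounded by $M\sqrt d$. Differentiating $(I+\Gamma_S)\mathbf c=g$ and using $|\mathbf c|\le1$ gives $|d\mathbf c/ds|\le CM^{d+1}$. By Plancherel's theorem again,

$$\big\||w|\,\tilde h_z(w)\big\|_2\le CM^{d+1}.$$

Let $h_z$ equal $\tilde h_z$ minus its average on $B(0,T)$ inside that ball, and zero outside. This operation is an orthogonal projection, so $h_z\in\mathcal H_T$. Splitting the integral below at radius $\sqrt T$ and using the Cauchy–Schwarz inequality, we get

$$\|\tilde h_z-h_z\|_2\le\|\tilde h_z\mathbf 1_{|w|\ge T}\|_2+(V_dT^d)^{-1/2}\int_{B(0,T)}|\tilde h_z|\le T^{-d/4}+CM^{d+1}T^{-1/2}.$$

There are at most $M^d$ such errors, and their sum is at most $\eta/2$ if $p$ is large enough. ■

**Proof of Proposition 2.1** Throughout the proof, $D$ exceeds a sufficiently large constant $D_*$.

*Step 1: normalization.* Rescale space so that $\delta_j=1$, replacing $\mu$ by $\delta_j^{-d}\mu(\delta_j\,\cdot)$. The process now has intensity $\sigma_j^{-2}\mu$. Let $m=24dD+1$. Split the process by thinning into $3m$ independent processes of intensity $k\mu$, where

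$$k=\frac{1}{3m\sigma_j^2}\ge\frac1{3m}.$$

From one triple $\Pi^0,\Pi^1,\Pi^2$ we shall build a test with error probability at most $1/4$ in each of the cases (a), (b), (c). The majority vote $\Phi_{j,D}$ over the $m$ triples then has error probability at most $e^{-m/8}\le2^{-4dD}$.

For a bounded function $h$, put $\hat\theta^i(h)=k^{-1/2}\sum_{X\in\Pi^i}h(X)$. Its mean is $\theta(h)=\sqrt k\int h\,d\mu$, and its variance is $\int h^2d\mu$. Write $\hat\theta^i_y$ and $\theta_y$ when $h=\psi(\cdot-y)$.

Set

$$\varepsilon=2^{-\lfloor D/A\rfloor},\qquad\gamma=\varepsilon^4,\qquad\eta=\gamma^{12},\qquad T=\eta^{-p},\qquad N=T^d.$$

The constant $A=A(d)$ is taken so large that

$$(\sqrt d+2)T\le2^{D/2},\qquad T^{2d+1}2^{-D/4}\le\gamma^2.\tag{4.4}$$

Call a Lebesgue point $y$ *moderate* if $\varphi_\delta(y)\le1$ for all $\delta\le2^{D/2}$. A moderate point is *quiet* if $\rho_y(2^D)\le2^{-D/4}\sigma_j$, and *loud* if $|a_j(y)|\ge\sigma_j$. By (2.1), quiet points satisfy $|\theta_y|\le\gamma/4$. Loud points satisfy $|\theta_y|\ge(3m)^{-1/2}\ge2\varepsilon$.

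Tile space by half-open cubes of side $T$. Given $x$, let $\Lambda$ be the set of the $N$ points of $x+\mathbb Z^d$ in the tile of $x$. We construct a random set $\hat W\subset\Lambda$ that depends on $x$ only through $\Lambda$. The test is $\mathbf 1\{x\in\hat W\}$. We shall prove that

$$\mathbf E\big[\#\{\text{quiet points of }\Lambda\setminus\hat W\}+\#\{\text{loud points of }\hat W\}\big]\le C\varepsilon N.\tag{4.5}$$

For this we may assume that $\Lambda$ contains a moderate point. By (4.4), this implies

$$\mu\big(\Lambda+B(0,T+1)\big)\le CN.\tag{4.6}$$

*Step 2: a small family of candidate sets.* For each $S\subset\Lambda$ with $|S|\le\eta N$, let $P(S)$ be the set of $y\in\Lambda$ for which (4.1) holds. For each such $y$, fix one representation and call its remainder $r_{S,y}$. These finitely many choices do not involve $\mu$. They are made once for the standard lattice cube and then translated, so everything below is measurable in $x$.

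The operator

$$\mathcal A_S:L^2(\lambda)\to\mathbb R^{P(S)},\qquad\mathcal A_Sh=(\langle r_{S,y},h\rangle)_{y\in P(S)},$$

has squared Hilbert–Schmidt norm at most $\eta^2N$. Let $\mathcal U_S\subset\mathbb R^{P(S)}$ be spanned by its left singular vectors with singular value greater than $\gamma^4$. Then $\dim\mathcal U_S\le\eta^2\gamma^{-8}N\le\eta N$.

Put $Y_{S,y}=\hat\theta^0(r_{S,y}*\psi_1)$. For $u\in\mathcal U_S$ define

$$W_{S,u}=\big\{y\in P(S):\ |Y_{S,y}-u_y|\le\gamma,\ \ \Pi^0(B(y,1))\le k/\gamma\big\}.$$

Let $\mathcal W$ consist of all these sets and of $\Lambda$. This family depends on the data only through $\Pi^0$.

As $g$ ranges over a vector space of dimension $q$ of functions on $N$ points, there are at most $(N+1)^q$ sets $\{g\ge0\}$ (Devroye, Györfi and Lugosi [11], Chapter 13). For each $S$, apply this with $q=\dim\mathcal U_S+1$ to the two inequalities defining $|Y_{S,y}-u_y|\le\gamma$. There are at most $(N+1)^{\eta N}$ sets $S$, and $N\ge\gamma^{-12}$ is a fixed power of $1/\gamma$. Therefore

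$$\log|\mathcal W|\le(3\eta N+3)\log(N+1)\le\gamma^{11}N.\tag{4.7}$$

*Step 3: one candidate is good.* Let $\chi$ be truncation to $[-\gamma^{-2},\gamma^{-2}]$. Put

$$\bar\theta_y=\mathbf E\chi(\hat\theta_y^1),\qquad\mathcal E(W)=\sum_{y\in W}\bar\theta_y^2.$$

Suppose that $\mu(B(y,1))\le2/\gamma$, as is the case for moderate points. Then $\xi=\hat\theta_y^1-\theta_y$ has variance at most $C/\gamma$. If also $|\theta_y|\le\gamma^{-2}/2$, then

$$|\bar\theta_y-\theta_y|\le\mathbf E\big[|\xi|\mathbf 1\{|\xi|>\gamma^{-2}/2\}\big]\le C\gamma.\tag{4.8}$$

If instead $|\theta_y|>\gamma^{-2}/2$, monotonicity of $\chi$ gives $|\bar\theta_y|\ge\gamma^{-2}/2-C\gamma$. In particular,

$$|\bar\theta_y|\ge\varepsilon\quad\text{at every loud point.}\tag{4.9}$$

Apply Lemma 4.1 to the set $Q$ of quiet points of $\Lambda$. We obtain a deterministic $S\subset Q$ with $Q\subset P(S)$. Each $h_z*\psi_1$ is smooth and radial, has integral zero, is supported in $B(0,T+1)$, and has gradient bounded by $C$. Since every $z\in S$ is quiet, (2.1) and (4.4) give

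$$|\mathbf EY_{S,y}-\theta_y|\le CNT^{d+1}2^{-D/4}\le\gamma/4,\qquad y\in P(S).\tag{4.10}$$

Decompose the vector $Y_S-\mathbf EY_S$ as $u+\zeta$, with $u\in\mathcal U_S$ and $\zeta\perp\mathcal U_S$. Let $\mathrm{pr}$ be the orthogonal projection on $\mathcal U_S^\perp$. The variance formula and (4.6) give

$$\mathbf E|\zeta|^2=\int_{\Lambda+B(0,T+1)}\big|\mathrm{pr}\,\mathcal A_S\big(\psi_1(w-\cdot)\big)\big|^2\mu(dw)\le C\gamma^8N.$$

So the expected number of $y$ with $|\zeta_y|>\gamma/2$ is at most $C\gamma^6N$.

Consider $W^*=W_{S,u}\in\mathcal W$. By (4.10), a quiet point $y$ is missing from $W^*$ only if $|\zeta_y|>\gamma/2$ or $\Pi^0(B(y,1))>k/\gamma$. The second event has probability at most $V_d\gamma$, by Markov's inequality. Hence

$$\mathbf E|Q\setminus W^*|\le C\gamma N.\tag{4.11}$$

To bound $\mathcal E(W^*)$, recall that $\bar\theta_y^2\le\gamma^{-4}$, and distinguish three kinds of points.

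- If $\mu(B(y,1))>2/\gamma$, the Poisson lower tail bound gives $\mathbf P(y\in W^*)\le e^{-k/(4\gamma)}\le\gamma^6$.
- If $|\theta_y|>2\gamma$ and $y\in W^*$, then $|\zeta_y|>\gamma/2$ by (4.10).
- At all other points, $\bar\theta_y^2\le C\gamma^2$ by (4.8).

It follows that $\mathbf E\,\mathcal E(W^*)\le C\gamma^2N$, and so

$$\mathbf P\big(\mathcal E(W^*)>\gamma N\big)\le C\gamma.\tag{4.12}$$

*Step 4: selection.* Estimate $\mathcal E(W)$ without bias by

$$\hat{\mathcal E}(W)=\sum_{y\in W}\chi(\hat\theta_y^1)\chi(\hat\theta_y^2).$$

The summands are bounded by $\gamma^{-4}$. Within each of the $2^d$ classes of $\Lambda$ modulo $2\mathbb Z^d$ they are independent, because the balls $B(y,1)$ are disjoint. Hoeffding's inequality gives, for fixed $W$,

$$\mathbf P\big(|\hat{\mathcal E}(W)-\mathcal E(W)|>\gamma N\big)\le C\exp(-c\gamma^{10}N).$$

Condition on $\Pi^0$ and use (4.7). With probability at least $1-\gamma$,

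$$|\hat{\mathcal E}(W)-\mathcal E(W)|\le\gamma N\quad\text{for all }W\in\mathcal W.\tag{4.13}$$

Call $W\in\mathcal W$ *admissible* if $\hat{\mathcal E}(W)\le2\gamma N$. If $\Lambda$ is admissible, take $\hat W=\Lambda$. Otherwise start from the empty set. As long as some admissible set has more than $\varepsilon N$ points outside the current union, add the first such set in a fixed order. Let $\hat W$ be the final union.

In both cases $\hat W$ is a union of at most $1/\varepsilon$ admissible sets, and it misses at most $\varepsilon N$ points of any admissible set. Under (4.13), an admissible set has $\mathcal E(W)\le3\gamma N$. By (4.9), $\hat W$ then contains at most $3\gamma N/\varepsilon^3=3\varepsilon N$ loud points. By (4.12) and (4.13), $W^*$ is admissible with probability at least $1-C\gamma$. Together with (4.11), this proves (4.5).

*Step 5: conclusion.* Let $E_{j,D}$ consist of the quiet points with $\mathbf P(x\notin\hat W)>1/4$ and the loud points with $\mathbf P(x\in\hat W)>1/4$. By (4.5), it contains at most $C\varepsilon N$ points of each $\Lambda$. Integrating over the translates of $\mathbb Z^d$, we see that it occupies a fraction at most $C\varepsilon$ of each tile. In the original coordinates the tiles have side $T\delta_j\le1$. Thus

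$$\lambda(E_{j,D}\cap U)\le C\varepsilon\le2^{-D/(2A)}.$$

This proves (a) and (b).

In case (c), there is an affine $g$ with $g(x)=f(x)$ such that

$$|\mu-g\lambda|\big(B(x,(\sqrt d+1)T)\big)\le CN2^{-D/4}\sigma_j.$$

Since $\psi$ is orthogonal to affine functions, $|\theta_y|\le\gamma$ for every $y\in\Lambda$. Also, $g(y)+g(2x-y)=2f(x)\le2$, so

$$\mu(B(y,1))\le\mu(B(y,1))+\mu(B(2x-y,1))\le C.$$

By (4.8), $\mathcal E(\Lambda)\le C\gamma^2N\le\gamma N$. Under (4.13) the set $\Lambda$ is therefore admissible, and $x\in\hat W$. ■

**Proof of Proposition 2.2** Choose $\delta\le1$ for which the expression in (1.1) is at most $2R_n(x)$. Since $R_n(x)\to0$, we have $\rho_x(\delta)\le f(x)/2$ for large $n$. Take $k=\lfloor n\mu(B(x,\delta))/2\rfloor$. Then $k\ge c\,n\delta^df(x)\to\infty$.

By Chebyshev's inequality, $\mathbf P(d_k(x)\ge\delta)\le C/k$. On this event, $0\le f_k(x)\le\varphi_\delta(x)/2\le f(x)$.

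By the quantile transformation, we can realize $d_k=d_k(x)$ together with a beta variable $Z$ with parameters $k$ and $n-k+1$, so that

$$\mu(B(x,d_k))\le Z\le\mu\big(\overline B(x,d_k)\big).$$

Here $d_k>0$ almost surely, since $\mu(\{x\})=0$. On $\{d_k<\delta\}$, the ratio $Z/(V_dd_k^d)$ is therefore within $\rho_x(\delta)$ of $f(x)$, and

$$|f_k(x)-f(x)|\le\rho_x(\delta)+\frac32f(x)\Big|\frac k{nZ}-1\Big|.$$

The formulas $\mathbf EZ^{-1}=n/(k-1)$ and $\mathbf EZ^{-2}=n(n-1)/((k-1)(k-2))$ give $\mathbf E(k/(nZ)-1)^2\le C/k$. Hence

$$\mathbf E\big(f_k(x)-f(x)\big)^2\le C\Big(\rho_x(\delta)^2+\frac{f(x)^2}k\Big)\le CR_n(x).\qquad\blacksquare$$
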